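\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tL}{\widetilde L}
\newcommand{\tM}{\widetilde M}
\newcommand{\tA}{\widetilde A}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sr}{sr}

\title{Logarithmic Rounding Error Bounds for Diagonally Compensated\\
Cholesky Preconditioners of H-Matrices and Elliptic Problems}
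\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cholesky or IC($k$) preconditioner held in low precision can deteriorate once
it is ill conditioned. We show that, for two large classes of matrices, this is
prevented by compensating the rounding errors on a high precision diagonal.
High precision is treated as exact, and underflow and overflow are excluded.
Let $A$ be a symmetric H-matrix of order $n$ with positive diagonal and a known
diagonally dominant scaling. Suppose that its incomplete factor, for any
ordering and level of fill, is computed in high precision and then rounded with
unit roundoff $u$. The relative error of the compensated factor in the energy
norm, which controls every preconditioned eigenvalue, is $O(u\log n)$ whatever
the condition number. The logarithm is sharp in the standard model, and $n$ may
be replaced by a Skeel condition number of the factor. For M-matrices,
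stochastic rounding gives $O(u\sqrt{\log n})$ with high probability, and a
complete factor with its usual pattern needs $\frac12\log_2\log n+O(1)$
significand bits in the worst case. For coercive second-order elliptic systems
on quasi-uniform meshes in two and three dimensions, stochastic rounding of the
complete factor with compensated diagonal blocks gives an error $O(u\log n)$
with high probability. For scalar equations the entries may be rounded as they
are computed: if $u\log^2n$ is small then, with high probability, the
factorization succeeds without a shift and its error is $O(u\log^2 n)$.
\end{abstract}

\noindent\textbf{Key words.} incomplete Cholesky, preconditioning, mixed
precision, stochastic rounding, H-matrix, Skeel condition number, Hardy
inequality

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F10, 65F35, 65F50, 65G50

\section{Introduction}

We consider large sparse symmetric positive definite (SPD) systems $Ax=b$ of
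order $n$, solved by the conjugate gradient (CG) method with a preconditioner
$M=LL^T$. Here $L$ is a level-based incomplete Cholesky factor IC($k$) or, for
large $k$, the complete factor. The memory occupied by $L$ limits $k$, and
reading $L$ is often the main cost of an iteration. It is therefore attractive
to hold $L$ in a format with few bits, that is, with a large unit roundoff $u$.

Scott and T\r{u}ma~\cite{ST26} analyse the rounding errors in such
preconditioners and find a limit to this strategy. On several of their problems
the half precision factor almost stops improving as $k$ increases. On one, the
complete factor needs $446$ CG iterations, against a single iteration in double
precision. Their bound on the movement of the preconditioned eigenvalues is
proportional to $u\chi^2$, where
\begin{equation}
  \chi:=\bigl\|\,|L^{-1}|\,|L|\,\bigr\|_2
  \label{eq:chi}
\end{equation}
is a Skeel condition number of the factor. If $L$ is computed accurately and
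only stored in low precision, the standard bound is of order $u\chi$. In both
cases the number of bits required grows like $\log\chi$, and so increases with
mesh refinement and with the contrast in the coefficients. Scott and T\r{u}ma
suggest that a diagonal formed in higher precision may remove the part of the
loss that is caused by shifting.

This leads to our question: if the diagonal can be held in high precision, how
many bits do the other entries need? For general SPD matrices no choice of
diagonal removes the dependence on the condition number
(Proposition~\ref{prop:general}). For H-matrices and for elliptic problems, the
classical settings for these preconditioners, we show that $O(\log\log n)$ bits
are enough. The diagonal must not be the exact one. It has to absorb the
rounding errors, as the diagonal of a modified incomplete factorization absorbs
the discarded fill. The errors then act on differences $x_i-x_j$ of the entries
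of a vector. The difficulty is that a factor couples distant unknowns, so these
differences are not obviously controlled by $x^TMx$.

We prove three groups of results.
Section~\ref{sec:H} treats symmetric H-matrices with positive diagonal for
which a diagonally dominant scaling is known. If the factor is computed in high
precision and then rounded, compensation replaces $u\chi$ by
$O(u(1+\log\min\{n,\chi\}))$, for every ordering, every pattern and all
rounding errors allowed by the standard model (Theorem~\ref{thm:main}). The
comparison is with the exact IC($k$) preconditioner of $A$ itself.
Next, this bound is sharp, while for M-matrices stochastic rounding gives
$O(u\sqrt{\log n})$ with high probability. The resulting number of significand
bits, $\frac12\log_2\log n+O(1)$, cannot be reduced by any other choice of the
entries on the pattern of the complete factor (Corollary~\ref{cor:bits}).
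Finally, Section~\ref{sec:elliptic} replaces the H-matrix property by two
parameters that grow at most logarithmically for coercive second-order elliptic
systems, such as linear elasticity, on quasi-uniform meshes in two and three
dimensions. With stochastic rounding, we obtain polylogarithmic bounds for
storing the complete factor. For scalar equations we also obtain them for a
factorization that rounds each entry at once and uses only the rounded value
afterwards (Theorem~\ref{thm:inplace} and Corollary~\ref{cor:fem}).
Earlier work and our model are described in Section~\ref{sec:background}, and
Section~\ref{sec:conclusions} lists what remains open.

\section{Background and Preliminaries}
\label{sec:background}

A \emph{pattern} is a symmetric set $\cS$ of positions that contains the
diagonal and the nonzeros of $A$. The incomplete Cholesky factor for $\cS$ is
the lower triangular matrix $L=(\ell_{ij})$ with positive diagonal that is zero
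outside $\cS$ and for which $R:=A-LL^T$ is zero on $\cS$. This covers IC($k$)
for every $k$, and the complete factorization. The ordering is arbitrary
throughout.

\subsection{Related work}

Breakdown of incomplete factorizations in half precision is studied
in~\cite{ST24}, and backward errors for fixed patterns in~\cite{ST26}. Lister,
Mary and Scott~\cite{LMS26} adapt the precision to the entries of an incomplete
factor, and Kulkarni, Demmel and Grigori~\cite{KDG26} adapt it to the panels of
a complete one. Bake, Carson and Ma~\cite{BCM25} bound the attainable accuracy
of CG with a low precision preconditioner. Stochastic rounding reduces the
growth of error bounds with the dimension~\cite{CHM21}, and
Tropp~\cite{Tropp26} gives a matrix martingale analysis of it for the Cholesky
factorization. These factorization errors are measured entrywise or in a
standard norm, so a condition number appears when they are converted into
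relative errors of the preconditioner.

Preserving row sums is the idea behind modified incomplete
factorization~\cite{DKR68,Gus78}. It is also behind the subtraction-free
elimination of Grassmann, Taksar and Heyman~\cite{GTH85} and its extension to
diagonally dominant matrices by Ye~\cite{Ye08}. The error bounds for these
complete factorizations do not involve the condition number, but are of order
$n^3u$~\cite{DK11,OC96}, which is of no use in half precision.

Kyng and Sachdeva~\cite{KS16} show that elimination on a graph Laplacian
tolerates large unbiased errors that preserve row sums, if the ordering is
uniformly random. For that ordering, their variance estimate can also be used
to control rounding errors. Our proof of Theorem~\ref{thm:inplace} follows
their use of a stopped matrix martingale. What is new is the control of the
variance for an arbitrary ordering, such as a fill-reducing one, and without a
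sign condition.

The logarithm in Section~\ref{sec:H} is that of the Rademacher--Menshov
inequality and of triangular truncation~\cite{KP70}, and the constant
$\Lambda_q$ below appears in that context in the work of Mathias~\cite{Mat93}.
A polylogarithmic bound of a similar kind, for the absolute values of
electrical flows, is due to Schild, Rao and Srivastava~\cite{SRS18}. The
quadratic form in Lemma~\ref{lem:commutator} is that of $B\circ B^{-1}-I$,
where $\circ$ is the entrywise product; Fiedler~\cite{Fie61} proved that this
matrix is positive semidefinite.

\subsection{Notation and floating-point model}

We write $\|\cdot\|$ for the $2$-norm, $e$ for the vector of ones and $e_i$ for
the $i$th unit vector. Absolute values and $\le$ are entrywise, $\preceq$ is
the semidefinite order, and $s_+:=\max\{s,0\}$. For SPD $M$ and $A$,
$\kappa(M^{-1}A)$ is the ratio of the extreme eigenvalues. The comparison
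matrix $\cM(A)$ has diagonal entries $|a_{ii}|$ and off-diagonal entries
$-|a_{ij}|$. A \emph{Stieltjes matrix}, or symmetric M-matrix, is an SPD matrix
with nonpositive off-diagonal entries. A symmetric $A$ is an \emph{H-matrix} if
$\cM(A)$ is a Stieltjes matrix.

The low precision format $\F_t$ consists of the binary numbers with $t\ge2$
significand bits, and $u=2^{-t}$; for fp16, $t=11$. The exponent range is
unlimited (but see Remark~\ref{rem:range}). As in~\cite{ST26}, high precision
operations, which include the CG iteration and the triangular solves, are
treated as exact. Rounding to nearest has relative error at most $u$. Since the
predecessor of a positive $s\in\F_t$ is at most $(1-u)s$,
\begin{equation}
  \text{no quotient of two elements of $\F_t$ lies in the open interval }
  \bigl(1,\,1/(1-u)\bigr).
  \label{eq:gap}
\end{equation}

Stochastic rounding returns one of the two neighbours of $s$ in $\F_t$, using
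fresh randomness, so that the result $\sr(s)$ has mean $s$. It preserves signs.
The distance between the neighbours is at most $2u$ times the smaller of their
magnitudes, so $\varepsilon=\sr(s)-s$ satisfies, for either outcome,
\begin{equation}
  \mathbb E\,\varepsilon=0,\qquad |\varepsilon|\le 2u|s|,\qquad
  \mathbb E\,\varepsilon^2\le u^2\min\{s^2,\sr(s)^2\}.
  \label{eq:sr}
\end{equation}
We use no other property of it.

We need the following forms of three matrix concentration inequalities.
\begin{itemize}
\item \emph{Chernoff}~\cite[Thm.~1.1]{Tropp12}. Let $X_j$ be independent
positive semidefinite matrices of order $n$ with $\|X_j\|\le\rho$. If
$T\ge2\exp(1)\,\|\sum_j\mathbb EX_j\|$, then
$\Pr(\|\sum_jX_j\|\ge T)\le n\,2^{-T/\rho}$.
\item \emph{Hoeffding}~\cite[Thm.~1.3]{Tropp12}, applied to symmetric
dilations. Let $Z_j$ be fixed matrices of order $n$ for which
$\sum_jZ_jZ_j^T$ and $\sum_jZ_j^TZ_j$ have norm at most $\sigma^2$. Let
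$\zeta_j\in[-1,1]$ be independent with mean zero. Then
$\Pr(\|\sum_j\zeta_jZ_j\|\ge T)\le2n\exp(-T^2/(8\sigma^2))$.
\item \emph{Freedman}~\cite[Cor.~1.3]{Tropp11}. Let $Y_r$ be a martingale of
$n_1\times n_2$ matrices with $Y_0=0$ and increments $X_r$, and let
$\mathbb E_{r-1}$ denote expectation given the past. Suppose that always
$\|X_r\|\le\sigma$, and that the two quadratic variations
$\sum_r\mathbb E_{r-1}X_rX_r^T$ and $\sum_r\mathbb E_{r-1}X_r^TX_r$ always have
norm at most $\sigma^2$. Then, for $\lambda\ge1$,
\[
  \Pr\bigl(\max_r\|Y_r\|\ge2\sigma\lambda\bigr)
  \le(n_1+n_2)\exp\Bigl(\frac{-2\lambda^2}{1+2\lambda/3}\Bigr)
  \le(n_1+n_2)\exp(-\lambda).
\]
\end{itemize}

\subsection{Compensation and scaling}
\label{sec:scaling}

For an approximation $\tL$ of $L$ we put $\tM:=\tL\tL^T$ and define the
\emph{relative error in the energy norm}
\begin{equation}
  \xi:=\|L^{-1}(\tL-L)\|=\max_{x\neq0}\frac{\|(\tL-L)^Tx\|}{\|L^Tx\|}.
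  \label{eq:xi}
\end{equation}
If $\xi<1$, then $(1-\xi)^2M\preceq\tM\preceq(1+\xi)^2M$. By the
Courant--Fischer theorem,
\begin{equation}
  (1+\xi)^{-2}\le\frac{\lambda_i(\tM^{-1}A)}{\lambda_i(M^{-1}A)}\le(1-\xi)^{-2},
  \qquad i=1,\dots,n.
  \label{eq:eigs}
\end{equation}
Rounding the entries of $L$ to nearest gives $\xi\le u\chi$. An exact diagonal
does not improve the order of this bound. For
$L=\bigl(\begin{smallmatrix}1&0\\-1&\epsilon\end{smallmatrix}\bigr)$, which is
the factor of a Stieltjes matrix, a relative error $u$ in $\ell_{21}$ gives
$\xi=u/\epsilon$.

Given a vector $v>0$ and rounded off-diagonal entries, the \emph{compensated
factor} $\tL$ is defined by
\begin{equation}
  \tilde\ell_{ij}=\ell_{ij}(1+\delta_{ij})\quad(i>j),\qquad
  \tilde\ell_{jj}=\ell_{jj}+\frac1{v_j}\sum_{i>j}
  \bigl(|\tilde\ell_{ij}|-|\ell_{ij}|\bigr)v_i ,
  \label{eq:comp}
\end{equation}
with the diagonal held in high precision. This costs one pass over $L$.

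Let $D$ be positive diagonal. Replacing $A$ by $DAD$ and $v$ by $D^{-1}v$, with
the same $\delta_{ij}$, replaces $L$ by $DL$ and $\tL$ by $D\tL$. It changes
neither $\xi$ nor $\chi$, and it preserves \eqref{eq:sr} and the condition
$\cM(A)v\ge0$. We may therefore take $v=e$ in the proofs, and the results hold
together with any prescaling.

Although $\chi$ is independent of the scaling, it is large whenever the Jacobi
scaled preconditioner has a small eigenvalue. Indeed, if $M$ has unit diagonal
then $|L||L^T|\ge I$, and so
$\chi^2\ge\|\,|L^{-1}||L^{-T}|\,\|\ge\|M^{-1}\|$.

\section{Rounding the IC($k$) factor of an H-matrix}
\label{sec:H}

\subsection{Hardy inequalities}

In this subsection vectors are indexed by $0,1,\dots,n$. Given numbers
$c_{ij}\ge0$ and $\mu_{ij}\ge0$, define
\begin{equation}
  (Cx)_j:=\sum_{i=0}^nc_{ij}(x_j-x_i)\quad(1\le j\le n),\qquad
  \E(x):=\sum_{0\le i<j\le n}\mu_{ij}|x_i-x_j|^2 .
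  \label{eq:pair}
\end{equation}
We say that $\E$ \emph{dominates} $C$ if $\|Cx\|^2\le\E(x)$ for all real $x$.
The same then holds for complex $x$. Our aim is to bound
\[
  H_j(x):=\sum_{i=0}^nc_{ij}|x_j-x_i|,
\]
in which the cancellation in $(Cx)_j$ has been removed. Note that
\begin{equation}
  H_j(x)=-\bigl(C\,|x-x_je|\bigr)_j .
  \label{eq:fold}
\end{equation}
Folding a vector about a fixed value does not increase $\E$. In
\eqref{eq:fold} the value depends on $j$, so we need a maximal inequality. Let
\begin{equation}
  \Lambda_q:=\frac1q\sum_{a=1}^q\frac1{\sin(\theta_a/2)},\qquad
  \theta_a:=\frac{(2a-1)\pi}{q}.
  \label{eq:Lambda}
\end{equation}
Pairing $a$ with $q+1-a$ shows that $\Lambda_q=q^{-1}\sum_a\cot(\theta_a/4)$.
This is the Lebesgue constant for interpolation at $q$ Chebyshev nodes, and it
satisfies $\Lambda_q\le1+\frac2\pi\ln q$~\cite[\S1.3]{Riv90}.

For a closed interval $I$, let $[x]_I$ be obtained by moving each entry of $x$
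to the nearest point of $I$. For intervals with disjoint interiors,
\begin{equation}
  \sum_I\bigl|[x_i]_I-[x_j]_I\bigr|\le|x_i-x_j| .
  \label{eq:clamp}
\end{equation}

\begin{lemma}[Maximal inequality]
\label{lem:maximal}
Suppose that $\E$ dominates $C$, that $\tau_0\le\dots\le\tau_q$, and that all
entries of $x$ lie in $[\tau_0,\tau_q]$. Then
\[
  \sum_{j=1}^n\max_{0\le r\le q}\bigl(C\,|x-\tau_re|\bigr)_j^2
  \le\Lambda_q^2\,\E(x).
\]
\end{lemma}

\begin{proof}
For integers $1-q\le d\le q$,
\begin{equation}
  \sign(d-\tfrac12)=\frac1q\sum_{a=1}^q
  \frac{\sin((d-\frac12)\theta_a)}{\sin(\theta_a/2)} .
  \label{eq:sign}
\end{equation}
Indeed, for $d\ge1$ the quotient equals
$\sum_{|l|<d}\exp(\mathrm il\theta_a)$, and averaging over $a$ removes every
term with $0<|l|<q$. Both sides change sign under $d\mapsto1-d$.

Let $I_s=[\tau_{s-1},\tau_s]$. Up to a multiple of $e$, which $C$ annihilates,
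$|x-\tau_re|$ equals $\sum_{s=1}^q\sign(s-r-\frac12)[x]_{I_s}$. Put
$z^a:=\sum_s\exp(\mathrm is\theta_a)[x]_{I_s}$. By \eqref{eq:sign},
\[
  C\,|x-\tau_re|=\frac1q\sum_{a=1}^q
  \frac{\operatorname{Im}\bigl(\exp(-\mathrm i(r+\frac12)\theta_a)\,Cz^a\bigr)}
       {\sin(\theta_a/2)} .
\]
In absolute value this is at most $q^{-1}\sum_a|Cz^a|/\sin(\theta_a/2)$, which
does not depend on $r$. By \eqref{eq:clamp}, $|z^a_i-z^a_j|\le|x_i-x_j|$, so
$\|Cz^a\|^2\le\E(z^a)\le\E(x)$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}[Hardy inequalities]
\label{lem:hardy}
Suppose that $\E$ dominates $C$, let $c_j:=\sum_ic_{ij}$, and let $x$ be real.
Then
\begin{enumerate}
\item[\textup{(i)}] $\|H(x)\|\le\Lambda_n\,\E(x)^{1/2}$;
\item[\textup{(ii)}] if $x\ge0$, then for every integer $q\ge1$,
\[
  \|H(x)\|\le(1+4\sqrt2\,\Lambda_q)\,\E(x)^{1/2}
  +\frac6q\Bigl(\sum_jc_j^2x_j^2\Bigr)^{1/2};
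\]
\item[\textup{(iii)}]
$\sum_{i,j}c_{ij}^2(x_i-x_j)^2\le36\,(3+\log_2n)\,\E(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:maximal} with $q=n$ and with the sorted entries of $x$
as the $\tau_r$, and use \eqref{eq:fold}.

(ii) Let $H^-_j:=\sum_ic_{ij}(x_j-x_i)_+$, so that $H(x)=2H^--Cx$. If $x_j=0$
then $H^-_j=0$. Otherwise choose the integer $s$ with $2^s<x_j\le2^{s+1}$, and
let $z^s:=[x]_{I}$ with $I=[2^{s-1},2^{s+1}]$. Then
$(x_j-x_i)_+\le2|z^s_j-z^s_i|$. This is clear if $x_i\ge2^{s-1}$, and otherwise
it follows from $x_j\le2(x_j-2^{s-1})$.

Divide $I$ into $q$ equal parts by points $\tau^s_0,\dots,\tau^s_q$, and let
$\tau$ be the point nearest to $z^s_j=x_j$. Then $|z^s_j-\tau|\le3x_j/(4q)$ and
\[
  |z^s_i-z^s_j|\le\bigl(|z^s_i-\tau|-|z^s_j-\tau|\bigr)+2|z^s_j-\tau| .
\]
Hence
\[
  H^-_j\le2\max_r\bigl|(C\,|z^s-\tau^s_re|)_j\bigr|+3c_jx_j/q .
\]
Applying \eqref{eq:clamp} to even and odd $s$ separately gives
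$\sum_s\E(z^s)\le2\E(x)$. Lemma~\ref{lem:maximal}, used for each $s$, now gives
$\|H^-\|\le2\sqrt2\,\Lambda_q\E(x)^{1/2}+3q^{-1}(\sum_jc_j^2x_j^2)^{1/2}$, and
(ii) follows.

(iii) Let $h$ be an integer power of $2$. Sort the entries of $x$ and close
each of the $n$ gaps between consecutive entries that is shorter than $h/n$.
The resulting vector $y$ is ordered like $x$ and satisfies
$|x_i-x_j|-h\le|y_i-y_j|\le|x_i-x_j|$. Moreover, $y_i=y_j$ if $|x_i-x_j|<h/n$.

Consider the intervals $[rh,(r+1)h]$, $r\in\mathbb Z$. Fix $j$, and let $I$ be
the first of them whose left end is at least $y_j$. All terms of $(C[y]_I)_j$
are nonpositive. If $x_i-x_j\ge3h$, then $y_i\ge y_j+2h$ and the $i$th term is
$-hc_{ij}$. Therefore
\[
  \sum_{i:\,3h\le x_i-x_j<6h}c_{ij}^2(x_i-x_j)^2\le36\,(C[y]_I)_j^2 .
\]
The indices with $3h\le x_j-x_i<6h$ are treated in the same way, with an
interval below $y_j$. The pairs with $3h\le|x_i-x_j|<6h$ thus contribute at
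most $36\sum_I\E([y]_I)$ to the left side of (iii).

By \eqref{eq:clamp}, a pair with $|x_i-x_j|=\Delta$ contributes at most
$\mu_{ij}\Delta\min\{\Delta,h\}$ to $\sum_I\E([y]_I)$, and it contributes
nothing if $h>n\Delta$. Now sum over $h$. The values $h\le\Delta$ give at most
$2\mu_{ij}\Delta^2$ in total, and at most $1+\log_2n$ values lie in
$(\Delta,n\Delta]$.
\end{proof}

\subsection{Error bound for the compensated factor}

For the complete factor of a diagonally dominant Stieltjes matrix, we can take
$C=L^T$ and $\E(x)=x^TAx$. For an incomplete factor, $M$ can have positive
off-diagonal entries, so $x^TMx$ need not be of the form \eqref{eq:pair}. The
next lemma provides a substitute.

\begin{lemma}[Comparison]
\label{lem:comparison}
Let $A$ be a symmetric H-matrix with positive diagonal and $\cM(A)e\ge0$. Let
$L$ and $G$ be the incomplete factors of $A$ and $\cM(A)$ for the same pattern,
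and let $P:=GG^T-\cM(A)$. Then $P\ge0$ and
\begin{enumerate}
\item[\textup{(i)}] $\ell_{jj}\ge g_{jj}>0$, $|\ell_{ij}|\le-g_{ij}$ for $i>j$,
and $G^Te\ge0$;
\item[\textup{(ii)}] $GG^T\preceq\cM(A)+\diag(Pe)$ and $A+\diag(Pe)\preceq3M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The factor $G$ exists and has nonpositive off-diagonal entries~\cite{MV77}. The
existence of $L$ and the entrywise bounds in (i) are due to
Manteuffel~\cite{Man80}. They follow by induction on $j$ from
$\ell_{jj}^2=a_{jj}-\sum_{s<j}\ell_{js}^2$ and, for $(i,j)\in\cS$,
$\ell_{jj}|\ell_{ij}|\le|a_{ij}|+\sum_{s<j}|\ell_{is}\ell_{js}|$.

Both $P$ and $R=A-M$ vanish on $\cS$. Outside $\cS$, for $i>j$, their entries
are $\sum_{s<j}g_{is}g_{js}$ and $-\sum_{s<j}\ell_{is}\ell_{js}$. Hence
$|R|\le P$. Also $|L^{-1}|\le\cM(L)^{-1}\le G^{-1}$, so
$|M^{-1}|\le(GG^T)^{-1}$. From $GG^Te=\cM(A)e+Pe\ge Pe\ge0$ and $G^{-1}\ge0$ we
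obtain $G^Te\ge0$ and $(GG^T)^{-1}Pe\le e$.

The first inequality in (ii) holds because $\diag(Pe)-P$ is a graph Laplacian.
For the second,
\[
  \|M^{-1}(R+\diag(Pe))\|_\infty\le2\,\|(GG^T)^{-1}Pe\|_\infty\le2 .
\]
Thus $R+\diag(Pe)\preceq2M$, and we add $M$ to both sides.
\end{proof}

In \eqref{eq:pair}, take $c_{ij}=-g_{ij}$ for $i>j$, $c_{0j}=(G^Te)_j$, and
$c_{ij}=0$ otherwise, so that $c_j=g_{jj}$. Take $\mu_{ij}=|a_{ij}|$ for
$i\ge1$, and $\mu_{0j}=(\cM(A)e+Pe)_j$. If $x\in\R^n$ is extended by $x_0=0$,
then
\begin{equation}
  Cx=G^Tx,\qquad \E(x)=x^T\bigl(\cM(A)+\diag(Pe)\bigr)x .
  \label{eq:choice}
\end{equation}
Neither $Cx$ nor $\E(x)$ changes when a constant is added to all $n+1$ entries.
By Lemma~\ref{lem:comparison}(ii), $\E$ therefore dominates $C$. Since
$|x|^T\cM(A)|x|\le x^TAx$, we also have
\begin{equation}
  \E(|x|)\le3\|L^Tx\|^2,\qquad\text{and}\qquad
  \E(x)\le3\|L^Tx\|^2\ \text{ if $A$ is a Stieltjes matrix}.
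  \label{eq:three}
\end{equation}

\begin{theorem}[Error bound for compensated IC($k$)]
\label{thm:main}
Let $A$ be a symmetric H-matrix of order $n$ with positive diagonal, and let
$v>0$ satisfy $\cM(A)v\ge0$. Let $L$ be its incomplete Cholesky factor for any
pattern, and let $\tL$ be given by \eqref{eq:comp} with $|\delta_{ij}|\le u$.
Then
\begin{equation}
  \xi\le u\,\min\{\,5+1.2\ln n,\ \ 25+7\ln\chi\,\}.
  \label{eq:main}
\end{equation}
If $A$ is a Stieltjes matrix and the factorization is complete, then
$\xi\le u\,(1+\frac2\pi\ln n)$.
\end{theorem}

\begin{proof}
Take $v=e$. Let $\|L^Tx\|=1$ and $y:=|x|$. Fix $j$, and put
$z_i:=|\ell_{ij}|x_j+\ell_{ij}x_i$ for $i>j$. By \eqref{eq:comp},
\begin{equation}
  \bigl((\tL-L)^Tx\bigr)_j=\sum_{i>j}\delta_{ij}z_i,\qquad
  (L^Tx)_j=\Bigl(\ell_{jj}-\sum_{i>j}|\ell_{ij}|\Bigr)x_j+\sum_{i>j}z_i .
  \label{eq:column}
\end{equation}
The bracket multiplying $x_j$ is nonnegative by Lemma~\ref{lem:comparison}(i).
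Suppose that $x_j\ge0$. Then $\sum_iz_i\le|(L^Tx)_j|$ and
$(-z_i)_+\le c_{ij}(y_i-y_j)_+$. Since $|z|=z+2(-z)_+$,
\[
  \sum_{i>j}|z_i|\le|(L^Tx)_j|+2\sum_ic_{ij}(y_i-y_j)_+
  =|(L^Tx)_j|+H_j(y)-(Cy)_j .
\]
Both sides are unchanged when $x$ is replaced by $-x$, so the inequality holds
for every $j$. Taking norms and using \eqref{eq:three},
\[
  \|(\tL-L)^Tx\|\le u\,\bigl(1+\sqrt3+\|H(y)\|\bigr).
\]
By Lemma~\ref{lem:hardy}(i), the factor multiplying $u$ is at most
$1+\sqrt3+\sqrt3\,\Lambda_n\le5+1.2\ln n$.

For the second bound, let $D_L$ be the diagonal part of $L$. As
$c_j\le\ell_{jj}$,
\[
  \Bigl(\sum_jc_j^2y_j^2\Bigr)^{1/2}\le\|D_Lx\|\le\|L^{-1}D_L\|\le\chi .
\]
We use Lemma~\ref{lem:hardy}(ii) with $q=\lceil\chi\rceil\le2\chi$. The factor
multiplying $u$ is then at most $7+2\sqrt3+4\sqrt6\,\Lambda_q\le25+7\ln\chi$.

For the complete factor of a Stieltjes matrix, $G=L$ and $P=0$. Hence
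$\E(x)=1$ and $\sum_i|z_i|\le H_j(x)$, and Lemma~\ref{lem:hardy}(i) gives
$\xi\le u\Lambda_n$.
\end{proof}

\begin{theorem}[Stochastic rounding]
\label{thm:sr}
Let $A$ be a Stieltjes matrix of order $n$, let $v>0$ satisfy $Av\ge0$, and let
$L$ be its incomplete Cholesky factor for any pattern. Let $\tL$ be given by
\eqref{eq:comp} with $\tilde\ell_{ij}=\sr(\ell_{ij})$. For $0<p<1$, with
probability at least $1-p$,
\[
  \xi\le25\,u\,\sqrt{3+\log_2(n/p)} .
\]
\end{theorem}

\begin{proof}
Take $v=e$, and let $\varepsilon_{ij}:=\tilde\ell_{ij}-\ell_{ij}$. The vectors
$y_j:=L^{-1}(\tL-L)e_j$ are independent, and $\xi^2=\|\sum_jy_jy_j^T\|$. For a
unit vector $w=L^Tx$ we have $w^Ty_j=\sum_{i>j}\varepsilon_{ij}(x_i-x_j)$. By
\eqref{eq:sr}, \eqref{eq:fold} and \eqref{eq:three},
\[
  |w^Ty_j|\le2uH_j(x)\le2u\,\E(|x-x_je|)^{1/2}\le2u\,\E(x)^{1/2}\le2\sqrt3\,u ,
\]
so $\|y_j\|^2\le12u^2$. By \eqref{eq:sr} and Lemma~\ref{lem:hardy}(iii),
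\[
  \sum_j\mathbb E(w^Ty_j)^2\le u^2\sum_{i>j}\ell_{ij}^2(x_i-x_j)^2
  \le108\,u^2(3+\log_2n).
\]
Apply the Chernoff inequality with $\rho=12u^2$ and $T=625u^2(3+\log_2(n/p))$.
\end{proof}

\subsection{Interpretation}

The first bound in \eqref{eq:main} involves neither the condition number, nor
$k$, nor the number of entries in a column. For $n\le10^{12}$ and the $11$-bit
significand of fp16, it gives $\xi<0.019$. By \eqref{eq:eigs}, rounding then
increases $\kappa(M^{-1}A)$ by less than $8\%$ at every level of fill. With the
$8$-bit significand of bfloat16, it increases by a factor less than $2$. Any
improvement of the condition number with $k$ is thus retained, up to these
factors. For the complete factor of a Stieltjes matrix and $11$ bits,
$\xi<10^{-2}$, and the Chebyshev bound shows that $s$ steps of CG reduce the
$A$-norm of the error to at most $2\xi^s$ times its initial value. For an
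incomplete factor, \eqref{eq:eigs} preserves the Chebyshev bound but does not
fix the iteration count, because rounding can widen clusters of eigenvalues.

A suitable $v$ always exists. If $A$ is diagonally dominant, as for many finite
difference, finite volume and network problems, then $v=e$. Otherwise
$v=\cM(A)^{-1}e$ can be used, but it has to be computed.

\begin{remark}[Exponent range]
\label{rem:range}
For a Stieltjes matrix with $Ae\ge0$, the exponents also need few bits. Let
$\theta=u^2/(3n^2)$, and set every entry with $|\ell_{ij}|\le\theta\ell_{jj}$
to zero before compensating with $v=e$. Let $S$ be the Schur complement of $A$
on the indices $j,\dots,n$. It is a Stieltjes matrix with $Se\ge0$, and
$\ell_{jj}|\ell_{ij}|\le|s_{ij}|$ by Lemma~\ref{lem:dominate} below with $r=0$.
By the Cauchy--Schwarz inequality, the removed entries of column $j$ satisfy
\[
  \Bigl(\sum_{i\text{ removed}}|\ell_{ij}||x_i-x_j|\Bigr)^2
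  \le n\theta\sum_{i>j}|s_{ij}|(x_i-x_j)^2\le n\theta\,x^TAx
  \le3n\theta\,\|L^Tx\|^2 .
\]
Summing over $j$ shows that the bounds on $\xi$ increase by at most $u$. The
remaining entries satisfy $\theta<|\ell_{ij}|/\ell_{jj}\le1$. If exponents are
stored relative to that of $\ell_{jj}$, then $O(\log\log n)$ bits per value
suffice for any fixed accuracy.
\end{remark}

\subsection{Examples and lower bounds}

The first example shows that neither logarithm in Theorem~\ref{thm:main} can be
removed within the standard model.

\begin{proposition}[Sharpness]
\label{prop:sharp}
There is a constant $c>0$ with the following property. For every even $J\ge4$
there are a Stieltjes matrix of order $n=J^2$ with $Ae\ge0$, and errors
$|\delta_{ij}|\le u$, such that the complete factor has $\ln\chi=O(\ln n)$ and
the compensated factor with $v=e$ has $\xi\ge c\,u\ln n$.
\end{proposition}

\begin{proof}
Let $T$ be the Laplacian of a cycle of length $J$, and let
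$S:=I+T/2+(T+T^2/4)^{1/2}$, so that $S+S^{-1}=2I+T$ and $Se=e$. The iteration
$S\leftarrow2I+T-S^{-1}$, started at $2I+T$, converges to $S$ through Stieltjes
matrices. Hence $S$ is a circulant Stieltjes matrix. Write its off-diagonal
entries as $-\sigma_r$, where $\sigma_r=\sigma_{J-r}$ and $0<r<J$. Its
eigenvalues give
\begin{equation}
  \sum_r\sigma_r\bigl(1-\cos(2\pi qr/J)\bigr)\ge2\sin(\pi q/J)\ge4q/J,
  \qquad 1\le q\le J/2 .
  \label{eq:symbol}
\end{equation}

Let $A$ be block tridiagonal, with off-diagonal blocks $-I$ and $J$ diagonal
blocks
\[
  S,\quad 2I+T,\quad\dots,\quad 2I+T,\quad(1+J^{-2})I+T .
\]
It is irreducibly diagonally dominant, with $\|A\|\le8$ and
$\|A^{-1}\|\le2J^3$. Thus $\chi\le\|L^{-1}\|_F\|L\|_F$ is bounded by a
polynomial in $n$. The first $J-1$ block pivots equal $S$. Within each of the
corresponding diagonal blocks of $L$, we have $\ell_{jj}\le2$ and
$|\ell_{j+r,j}|\ge\sigma_r/2$.

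Let $x$ have the entries $\exp(2\pi\mathrm ij/J)$, $1\le j\le J$, in every
block. The blocks of $A$ add up to $(S-I)+(J-1)T+J^{-2}I$, so $x^*Ax=O(1)$. Let
$j$ lie in the first half of one of the first $J-1$ blocks. From
\eqref{eq:symbol} and
$|\sin\alpha|=\frac4\pi\sum_{q\ge1}(1-\cos2q\alpha)/(4q^2-1)$,
\[
  \sum_{i>j}|\ell_{ij}||x_i-x_j|\ge\frac12\sum_{0<r<J}\sigma_r\sin(\pi r/J)
  \ge\frac2{\pi J}\sum_{q=1}^{J/2}\frac1q .
\]
There are $J(J-1)/2$ such $j$, so the vector of these sums has norm at least a
constant times $\ln n$. The same holds, with half the constant, for the real or
the imaginary part $x'$ of $x$. Take $\delta_{ij}=u\sign(x'_j-x'_i)$ and use
\eqref{eq:column}.
\end{proof}

The second example allows any choice of the entries, including the diagonal.

\begin{theorem}[Lower bound for all roundings]
\label{thm:lower}
Let $q\ge1$ and $K<(1+u^2/16)^q$. There is a Stieltjes matrix $A$ of order
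$2^q+1$ with $Ae\ge0$ and the following property. Every nonsingular lower
triangular $\tL$ that has the pattern of the Cholesky factor of $A$, real
diagonal entries, and off-diagonal entries in $\F_t$ satisfies
$\kappa(\tM^{-1}A)>K$.
\end{theorem}

\begin{proof}
Label the unknowns by the points $0,1,\dots,N$ of a path, where $N=2^q$. Give
the interval $[0,N]$ the resistance $\varrho([0,N])=1$. Let every dyadic
interval of length at least $2$ pass the fraction $\vartheta:=\frac12+\frac u8$
of its resistance to its left half, and the rest to its right half. For
$0\le l\le q$ define
\[
  E_l(x):=\sum_{[a,b]}\frac{(x_b-x_a)^2}{\varrho([a,b])},
\]
where the sum is over the dyadic intervals of length $2^{q-l}$. For $g>0$
define $A_g$ by $x^TA_gx=E_q(x)+gx_N^2$. Order the odd points first, then the
odd multiples of $2$, and so on, with $0$ and $N$ last. In the Cholesky factor,
the column of the midpoint $j$ of a dyadic interval $[a,b]$ has entries only in
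rows $j$, $a$ and $b$.

Suppose that for every $g$ some admissible $\tL$ has $\kappa(\tM^{-1}A_g)\le K$.
For given $x_0$ and $x_N$, the form $x^T\tM x$ is minimized by the unique $x$
with $(\tL^Tx)_j=0$ at all interior points. For this $x$, the value $x^TA_gx$
is at most $K$ times its minimum for the same end values, that is,
\[
  E_q(x)+gx_N^2\le K\bigl((x_N-x_0)^2+gx_N^2\bigr).
\]
Let $g\to0$. The solution with end values $(1,1)$ tends to $e$. Along a
subsequence, the solution with end values $(0,1)$ tends to a vector $y$ with
$E_0(y)=1$ and $E_q(y)\le K$. We may also assume that each column
$(\tilde\ell_{jj},\tilde\ell_{aj},\tilde\ell_{bj})$, normalized to unit length,
has a limit $(\alpha,\alpha_a,\alpha_b)$. This limit annihilates both $e$ and
$y$. Hence $(\alpha_a,\alpha_b)\ne0$ and
\[
  \alpha_a(y_j-y_a)=\alpha_b(y_b-y_j).
\]

Suppose that $y_a\ne y_b$, and let $f:=(y_j-y_a)/(y_b-y_a)$. If
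$|f-\vartheta|<u/8$, then $\alpha_a\neq0$ and
$\alpha_b/\alpha_a=f/(1-f)\in(1,1/(1-u))$. This contradicts \eqref{eq:gap},
because the interval is open. So $|f-\vartheta|\ge u/8$, and halving $[a,b]$
multiplies its contribution to $E_l(y)$ by
\[
  \frac{f^2}{\vartheta}+\frac{(1-f)^2}{1-\vartheta}
  =1+\frac{(f-\vartheta)^2}{\vartheta(1-\vartheta)}\ge1+\frac{u^2}{16}.
\]
Intervals with $y_a=y_b$ contribute nothing to $E_l(y)$. Therefore
$E_q(y)\ge(1+u^2/16)^q>K$, a contradiction.
\end{proof}

\begin{corollary}[Number of significand bits]
\label{cor:bits}
For $n\ge3$, let $t(n)$ be the least $t$ such that every Stieltjes matrix $A$
of order $n$ has a factor $\tL$ as in Theorem~\ref{thm:lower} with
$\kappa(\tM^{-1}A)\le2$. Then $t(n)=\frac12\log_2\ln n+O(1)$.
\end{corollary}

\begin{proof}
By \eqref{eq:eigs}, $\xi\le0.17$ is sufficient. Theorem~\ref{thm:sr} with
$v=A^{-1}e$ and $p=\frac12$ provides such a factor if
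$25u\sqrt{4+\log_2n}\le0.17$. Conversely, take $q=\lfloor\log_2(n-1)\rfloor$
and append an identity block to the matrix of Theorem~\ref{thm:lower}. We need
$(1+u^2/16)^q\le2$, and hence $qu^2\le16$.
\end{proof}

The last example shows that some assumption on $A$ is necessary.

\begin{proposition}[General SPD matrices]
\label{prop:general}
Let $z=(1,1,1+u/2)^T$ and $A=zz^T+\epsilon^2I$, where $0<\epsilon\le1$. Every
nonsingular lower triangular $\tL$ with off-diagonal entries in $\F_t$
satisfies $\kappa(\tM^{-1}A)\ge u^2\kappa_2(A)/500$.
\end{proposition}

\begin{proof}
Let $K=\kappa(\tM^{-1}A)$, and multiply $\tL$ by a scalar so that
$A\preceq\tM\preceq KA$. Write its first column as $y=\alpha z+w$ with
$w^Tz=0$. Then $|y_1|\ge1$, and $yy^T\preceq KA$ gives
$\|w\|^2\le K\epsilon^2$. If $\|w\|\le u/10$, then $|y_2|\ge0.9$ and
$|y_3-z_3y_2|\le u/5$. Hence $y_3/y_2\in(1,1+u)$, contrary to \eqref{eq:gap}.
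So $K\ge u^2/(100\epsilon^2)$, while $\kappa_2(A)\le5/\epsilon^2$.
\end{proof}

\section{Cholesky factorization for elliptic problems}
\label{sec:elliptic}

Finite element matrices are often not H-matrices, and their factors have
entries of both signs. In this section we use stochastic rounding, and replace
Lemma~\ref{lem:hardy} by an inequality that holds for every triangular matrix.

Suppose that the unknowns are grouped into \emph{nodes}, each consisting of $m$
consecutive \emph{components}; for a scalar equation, $m=1$. Let
$x_{[i]}\in\R^m$ be the part of $x$ at the node that contains unknown $i$. For
an SPD matrix $B$ define
\begin{equation}
  \nu(B):=\|B\|\max_i\,(B^{-1})_{ii},
  \label{eq:nu}
\end{equation}
and let $\beta(B)$ be the least number $\beta\ge1$ such that
\begin{equation}
  \sum_{i<j}|b_{ij}|\,\|x_{[i]}-x_{[j]}\|^2\le\beta\,x^TBx
  \qquad\text{for all }x .
  \label{eq:beta}
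\end{equation}
For a Stieltjes matrix with $Be\ge0$ and $m=1$, we have $\beta=1$. For
elasticity, \eqref{eq:beta} is a discrete Korn inequality. The parameter $\nu$
involves only the diagonal of $B^{-1}$, and can stay bounded while
$\kappa_2(B)\to\infty$.

\subsection{A commutator bound}

\begin{lemma}[Commutator bound]
\label{lem:commutator}
Let $B=LL^T$, with $L$ nonsingular and lower triangular. For $x\in\R^n$ let
$X=\diag(x)$ and
\[
  \Phi_B(x):=\tfrac12\,\|B^{-1/2}(XB-BX)B^{-1/2}\|_F^2 .
\]
Then
\[
  \sum_{i>j}\ell_{ij}^2(x_i-x_j)^2\le\|B\|\,\Phi_B(x)
  \le\nu(B)\sum_{i<j}|b_{ij}|(x_i-x_j)^2 .
\]
\end{lemma}

\begin{proof}
The matrix $Y:=L^{-1}XL$ is lower triangular with diagonal part $X$, and
$Y-Y^T=L^{-1}(XB-BX)L^{-T}$. As $B^{-1/2}L$ is orthogonal,
$\Phi_B(x)=\frac12\|Y-Y^T\|_F^2=\|Y-X\|_F^2$. The first inequality follows,
because $L(Y-X)=XL-LX$ has the entries $\ell_{ij}(x_i-x_j)$. Next, since
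$\sum_jb_{ij}(B^{-1})_{ij}=1$ for every $i$,
\[
  \Phi_B(x)=\|Y\|_F^2-\|X\|_F^2=\tr(XB^{-1}XB)-\|x\|^2
  =-\sum_{i<j}b_{ij}(B^{-1})_{ij}(x_i-x_j)^2 .
\]
Finally, $|(B^{-1})_{ij}|\le\max_s(B^{-1})_{ss}$.
\end{proof}

The right-hand side does not depend on the ordering. The sum on the left runs
over all the fill, whereas the sum on the right runs only over the entries of
$B$.

\subsection{Storing the factor}

Let $L$ be a nonsingular lower triangular matrix and $M=LL^T$. For each
position $(i,j)$ below the diagonal blocks, let
$\varepsilon_{ij}:=\sr(\ell_{ij})-\ell_{ij}$. Let $i'$ be the unknown at the
node of $j$ that has the same component as $i$, and put $f_{ij}:=e_i-e_{i'}$.
Define
\begin{equation}
  \tL:=L+\sum_{(i,j)}\varepsilon_{ij}\,f_{ij}e_j^T .
  \label{eq:block}
\end{equation}
This matrix is block lower triangular, and only its $m\times m$ diagonal blocks
need high precision. It satisfies $\tL^Tx=L^Tx$ whenever $x$ takes the same
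value at all nodes.

\begin{theorem}[Error bound for the stored factor]
\label{thm:block}
Let $\nu=\nu(M)$, $\beta=\beta(M)$ and $0<p<1$. With probability at least
$1-p$, the factor \eqref{eq:block} satisfies
\[
  \xi\le12\,u\,\sqrt{\nu\beta\,\ln(2n/p)} .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sr}, $L^{-1}(\tL-L)=\sum\zeta_{ij}Z_{ij}$, where the
$\zeta_{ij}\in[-1,1]$ are independent with mean zero and
$Z_{ij}:=2u\,\ell_{ij}L^{-1}f_{ij}e_j^T$. The matrix $\sum Z_{ij}^TZ_{ij}$ is
diagonal. Since $\sum_i\ell_{ij}^2\le\|M\|$ and
$\|L^{-1}f_{ij}\|^2\le4\max_s(M^{-1})_{ss}$, its norm is at most $16u^2\nu$.

Given $x$ and a component $a$, let $x^a\in\R^n$ be the vector whose $i$th entry
is component $a$ of $x_{[i]}$. Then
\[
  (f_{ij}^Tx)^2\le\|x_{[i]}-x_{[j]}\|^2=\sum_a(x^a_i-x^a_j)^2 .
\]
Applying Lemma~\ref{lem:commutator} to each $x^a$ and using \eqref{eq:beta}
gives $\sum\ell_{ij}^2(f_{ij}^Tx)^2\le\nu\beta\,\|L^Tx\|^2$. Thus
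$\|\sum Z_{ij}Z_{ij}^T\|\le4u^2\nu\beta$. Apply the Hoeffding inequality with
$\sigma^2=16u^2\nu\beta$.
\end{proof}

\subsection{Computing the factor}

So far the factor has been computed before it is rounded. We now round each
entry as soon as it is formed and use only the rounded value afterwards, so
that the errors propagate through the elimination. Sums are accumulated in high
precision. This is the storage model of the adaptive precision factorizations
discussed in~\cite{LMS26,ST26}. Let $m=1$.

The algorithm computes a strictly lower triangular matrix $W$ with entries in
$\F_t$, which is zero outside $\cS$. Apart from $A$, it stores only two high
precision vectors, $d$ and $z$. Initially $z=0$. For $j=1,\dots,n$:
\begin{enumerate}
\item For each $i>j$ with $(i,j)\in\cS$, compute
\begin{equation}
  s_{ij}=a_{ij}-\sum_{l<j}\frac{w_{il}w_{jl}}{d_l},\qquad
  w_{ij}=\sr(s_{ij}),
  \label{eq:alg1}
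\end{equation}
and add $\varepsilon_{ij}:=w_{ij}-s_{ij}$ to both $z_i$ and $z_j$.
\item Compute the pivot
\begin{equation}
  d_j=a_{jj}-z_j-\sum_{l<j}\frac{w_{jl}^2}{d_l}.
  \label{eq:alg2}
\end{equation}
The algorithm breaks down if $d_j\le0$.
\end{enumerate}
With $D=\diag(d)$, the computed factor is $\tL=(D+W)D^{-1/2}$. No shift is
used.

Number the roundings in the order in which they occur. If the $r$th is at
position $(i,j)$, write $\varepsilon_r=\varepsilon_{ij}$ and $f_r=e_i-e_j$. Let
\[
  A_r:=A-\sum_{l\le r}\varepsilon_lf_lf_l^T ,
\]
and let $\tA$ be the last of these matrices. Suppose that all roundings after
the $r$th are omitted, so that $w_{ij}=s_{ij}$ from then on. Then
\eqref{eq:alg1} and \eqref{eq:alg2} are the recurrences of the exact incomplete
factorization of $A_r$ with pattern $\cS$. We call this the \emph{$r$th exact
run}. It agrees with the actual run up to the moment of rounding $r+1$.

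\begin{lemma}[Comparison with the complete factorization]
\label{lem:dominate}
Suppose that $\cS$ contains all positions or that $A$ is a Stieltjes matrix.
Suppose also that the algorithm has made $r\ge0$ roundings and that $A_r$ is
SPD, with complete factorization
$A_r=(\bar D+\bar W)\bar D^{-1}(\bar D+\bar W)^T$. Then the $r$th exact run
does not break down, and its entries satisfy $|w_{ij}|\le|\bar w_{ij}|$.
\end{lemma}

\begin{proof}
In the first case the run is the complete factorization. In the second, we show
by induction on $j$ that $d_j\ge\bar d_j>0$ and $\bar w_{ij}\le w_{ij}\le0$ for
$i>j$. The induction hypothesis gives
\[
  \sum_{l<j}\frac{\bar w_{il}\bar w_{jl}}{\bar d_l}\ge
  \sum_{l<j}\frac{w_{il}w_{jl}}{d_l}\ge0\qquad(i\ge j).
\]
On $\cS$, the two factorizations subtract these sums from the same entry of
$A_r$. Hence $\bar d_j\le d_j$ and $\bar w_{ij}\le w_{ij}$. Also $s_{ij}\le0$
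by \eqref{eq:alg1}, and rounding preserves signs, so $w_{ij}\le0$. Outside
$\cS$ the entry of $A_r$ is zero, so $\bar w_{ij}\le0=w_{ij}$.
\end{proof}

Zeros are rounded to zero, so allowing all positions produces no more than the
usual fill of the complete factor.

\begin{theorem}[Backward error in the energy norm]
\label{thm:inplace}
Let $A$ be SPD, $\nu=\nu(A)$ and $\beta=\beta(A)$, with $m=1$. Suppose that the
factorization is complete, or that $A$ is a Stieltjes matrix and $\cS$ is any
pattern. Let $0<p<1$, and assume that
\[
  \eta:=24\,u\,\nu\sqrt\beta\,\ln(3n^2/p)\le\tfrac12 .
\]
Then, with probability at least $1-p$, the algorithm
\eqref{eq:alg1}--\eqref{eq:alg2} does not break down, and $\tL$ is the exact
incomplete factor with pattern $\cS$ of a matrix $\tA$ that satisfies
\begin{equation}
  (1-\eta)A\preceq\tA\preceq(1+\eta)A .
  \label{eq:backward}
\end{equation}
In particular,
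$|\lambda_i(\tM^{-1}\tA)-\lambda_i(\tM^{-1}A)|\le\eta\,\lambda_i(\tM^{-1}A)$
for all $i$. For the complete factorization, $\tM=\tA$ and
$\kappa(\tM^{-1}A)\le(1+\eta)/(1-\eta)$.
\end{theorem}

\begin{proof}
The variance of $A_r$ depends on the computed factor. By
Lemma~\ref{lem:commutator}, that factor is controlled by the commutators of
$A_r$ with diagonal matrices. These commutators form a second martingale, whose
variance again depends on the computed factor. We bound the two martingales
together. By homogeneity we may assume that $\|A\|=1$, so that
$(A^{-1})_{ii}\le\nu$.

\emph{The two martingales.} Let $h_r:=A^{-1/2}f_r$, so that $\|h_r\|^2\le4\nu$,
and let
\[
  Y_r:=A^{-1/2}(A_r-A)A^{-1/2}=-\sum_{l\le r}\varepsilon_lh_lh_l^T .
\]
Let $\cT_r$ be the linear map from $\R^n$ to the skew-symmetric matrices, with
the Frobenius inner product, given by
\[
  \cT_ry:=2^{-1/2}A^{-1/2}(XA_r-A_rX)A^{-1/2},\qquad X=\diag(A^{-1/2}y).
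\]
Lemma~\ref{lem:commutator} and \eqref{eq:beta} give $\|\cT_0\|^2\le\nu\beta$.
If rounding $r$ is at position $(i,j)$, then
\[
  (\cT_r-\cT_{r-1})y=\varepsilon_r(h_r^Ty)\,\Omega_r,\qquad
  \Omega_r:=2^{-1/2}A^{-1/2}(e_ie_j^T-e_je_i^T)A^{-1/2},
\]
and $\|\Omega_r\|_F^2=(A^{-1})_{ii}(A^{-1})_{jj}-(A^{-1})_{ij}^2\le\nu^2$. Put
$Z_r:=(\cT_r-\cT_0)/\sqrt{2\nu\beta}$, regarded as a matrix of size
$\frac12n(n-1)\times n$.

Call $r$ \emph{good} if $\|Y_r\|<\eta$ and $\|Z_r\|<\eta$. The index $0$ is
good. After the first index that is not good, stop the algorithm and define all
later $\varepsilon_l$ to be zero. If $r$ is good then $A_r$ is SPD, so by
Lemma~\ref{lem:dominate} the algorithm reaches the next rounding, or finishes,
without breakdown. Thus $Y_r$ and $Z_r$ are well-defined martingales. Let
$V_r:=\mathbb E_{r-1}\varepsilon_r^2$.

\emph{The variance.} Suppose that rounding $r$ is carried out, so that $r-1$ is
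good, and let $B=A_{r-1}$. Then $B\succeq A/2$, $\|B\|\le3/2$ and
$\|\cT_{r-1}\|\le2\sqrt{\nu\beta}$. For $x=A^{-1/2}y$ it follows that
\[
  \Phi_B(x)\le\|B^{-1/2}A^{1/2}\|^4\,\|\cT_{r-1}y\|_F^2\le16\nu\beta\|y\|^2 .
\]
The Cholesky factor of $B$ has the entries $\bar w_{ij}/\bar d_j^{1/2}$, and
$\bar d_j\le\|B\|$. Lemma~\ref{lem:commutator} therefore gives
\[
  \sum_{i>j}\b{w}_{ij}^{\,2}(x_i-x_j)^2\le\|B\|^2\,\Phi_B(x)\le36\nu\beta\|y\|^2 ,
  \qquad \b{w}_{ij}:=\bar w_{ij}.
\]
The results of the first $r-1$ roundings and the argument of the $r$th are
entries of the $(r-1)$th exact run. By \eqref{eq:sr} and
Lemma~\ref{lem:dominate}, each rounding $l\le r$, at position $(i,j)$ say, has
$V_l\le u^2\bar w_{ij}^2$. Also $|\bar w_{ij}|\le\|B\|$. Applying the variance
estimate to the last rounding that is carried out, we conclude that always
\begin{equation}
  |\varepsilon_r|\le3u\ \text{ for every }r,\qquad
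  \sum_lV_lh_lh_l^T\preceq36u^2\nu\beta\,I .
  \label{eq:variance}
\end{equation}

\emph{Concentration.} Let $\sigma:=12u\nu\sqrt\beta$. By \eqref{eq:variance},
the increments of $Y_r$ have norm at most $12u\nu\le\sigma$. Its quadratic
variation $\sum_lV_l\|h_l\|^2h_lh_l^T$ has norm at most
$144u^2\nu^2\beta=\sigma^2$.

The increments of $Z_r$ have norm at most
$3u\cdot2\sqrt\nu\cdot\nu/\sqrt{2\nu\beta}\le\sigma$. Its quadratic variation
on $\R^n$ is $\sum_lV_l\|\Omega_l\|_F^2h_lh_l^T/(2\nu\beta)$, which has norm at
most $18u^2\nu^2\le\sigma^2$. For the other quadratic variation, let $Q$ be
skew-symmetric with $\|Q\|_F=1$. Since $e_j^TA^{-1/2}QA^{-1/2}e_j=0$, a
rounding $l$ at position $(i,j)$ has
\[
  \langle\Omega_l,Q\rangle=\sqrt2\,e_i^TA^{-1/2}QA^{-1/2}e_j
  =\sqrt2\,h_l^TQA^{-1/2}e_j .
\]
Hence $\langle\Omega_l,Q\rangle^2\le2\nu\|Q^Th_l\|^2$, and by
\eqref{eq:variance},
\[
  \frac1{2\nu\beta}\sum_lV_l\|h_l\|^2\langle\Omega_l,Q\rangle^2
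  \le\frac{4\nu}{\beta}\tr\Bigl(Q^T\sum_lV_lh_lh_l^T\,Q\Bigr)
  \le144u^2\nu^2\le\sigma^2 .
\]

Apply the Freedman inequality to both martingales with $\lambda=\ln(3n^2/p)$,
so that $2\sigma\lambda=\eta$. The probability that some index is not good is
at most $(3n+\frac12n(n-1))\exp(-\lambda)\le p$. If all indices are good, the
algorithm finishes and \eqref{eq:backward} holds. The statements about
eigenvalues follow from the Courant--Fischer theorem.
\end{proof}

For an incomplete pattern, Theorem~\ref{thm:inplace} makes the same comparison
as the eigenvalue bound of~\cite{ST26}, namely with the exact incomplete
factorization of a nearby matrix. That bound is absolute and proportional to
$u\chi^2$. The present one is relative, so it also controls the smallest
eigenvalues.

\subsection{Finite element matrices}

Consider a symmetric second-order system in divergence form, with $m$
components and bounded coefficients, on a bounded Lipschitz polygon or
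polyhedron in $\R^d$, $d=2,3$. All components vanish on a part of the boundary
that is resolved by the mesh. We assume that the bilinear form is coercive on
the corresponding subspace of $H^1$. Anisotropic diffusion and compressible
linear elasticity are examples. Let $A$ be the stiffness matrix of continuous
Lagrange elements of fixed degree on a shape-regular, quasi-uniform mesh of
size $h$.

\begin{corollary}[Elliptic problems]
\label{cor:fem}
There is a constant $c$, independent of $h$, of $u$ and of the ordering of the
nodes, such that for $n\ge2$ each of the following holds with probability at
least $1-1/n$.
\begin{enumerate}
\item[\textup{(i)}] The complete factor, rounded as in \eqref{eq:block}, has
$\xi\le cu\ln n$ if $d=2$ and $\xi\le cu\sqrt{\ln n}$ if $d=3$.
\item[\textup{(ii)}] Let $m=1$, and put $\eta=cu\ln^2n$ if $d=2$ and
$\eta=cu\ln n$ if $d=3$. If $\eta\le\frac12$, then the complete factorization
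\eqref{eq:alg1}--\eqref{eq:alg2} does not break down, and
$(1-\eta)A\preceq\tM\preceq(1+\eta)A$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\phi$ be the finite element function with nodal values $x$. Each row of
$A$ has a bounded number of nonzeros. They are of size $O(h^{d-2})$ and couple
nodes of a common element. By equivalence of norms on the reference element,
$h^{d-2}\|x_{[i]}-x_{[j]}\|^2$ is at most a constant times the integral of
$|\nabla\phi|^2$ over that element. Thus $\|A\|=O(h^{d-2})$ and, by coercivity,
$\beta(A)=O(1)$.

Next, $(A^{-1})_{ii}=\max_xx_i^2/x^TAx$. For $d=2$, the discrete Sobolev
inequality bounds $\|\phi\|_{L^\infty}^2$ by a constant times
$(1+|\ln h|)\|\phi\|_{H^1}^2$. For $d=3$, an inverse inequality and the
embedding of $H^1$ in $L^6$ bound it by a constant times
$h^{-1}\|\phi\|_{H^1}^2$. See~\cite[Ch.~4]{BS08} for these inequalities. Hence
$\nu(A)=O(\ln n)$ for $d=2$ and $\nu(A)=O(1)$ for $d=3$. Apply
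Theorems~\ref{thm:block} and~\ref{thm:inplace} with $p=1/n$.
\end{proof}

For these factors $\chi$ is at least of order $h^{-1}$
(Section~\ref{sec:scaling}). The bounds $u\chi$ and $u\chi^2$ therefore ask for
about $\log_2(1/h)$ and $2\log_2(1/h)$ bits or more, whereas
Corollary~\ref{cor:fem} asks for $O(\log\log(1/h))$. Unlike the constants in
Theorem~\ref{thm:main}, $c$ depends on the domain and on the contrast in the
coefficients.

The numerical constants in this section have not been optimized. For the
seven-point Dirichlet Laplacian, $\beta=1$ and $\|A\|\le12$, and the diagonal
of $A^{-1}$ is below that of the lattice Green's function, $0.2527\ldots$. So
$\nu<3.1$. With $p=10^{-3}$, the hypothesis of Theorem~\ref{thm:inplace} then
holds for all $n\le10^{12}$ if $t\ge14$, which is three bits more than fp16
provides.

\section{Conclusions}
\label{sec:conclusions}

For H-matrices and for elliptic problems, the precision needed for the
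off-diagonal entries of a Cholesky preconditioner is not dictated by the
condition number. When a high precision diagonal, or block diagonal, absorbs
the rounding errors, $O(\log\log n)$ significand bits suffice.

\emph{H-matrices.} Given a diagonally dominant scaling, rounding an accurately
computed IC($k$) factor and compensating its diagonal gives a relative error
$O(u(1+\log\min\{n,\chi\}))$ in the energy norm, for every $k$ and every
ordering. The bound is sharp in the standard model. For complete factors of
Stieltjes matrices, stochastic rounding attains the least possible worst-case
number of significand bits on the given pattern, up to an additive constant.

\emph{Elliptic problems.} On quasi-uniform meshes in two and three dimensions,
stochastic rounding gives polylogarithmic error bounds for the complete factor
without any sign condition. For scalar equations they hold even when the
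rounded entries are fed back into the elimination, and no shift is needed.

Several questions remain. Theorem~\ref{thm:inplace} accumulates sums in high
precision, and gives no useful bound for systems such as elasticity, for which
we have treated only the stored factor. For an incomplete pattern it is a
backward error result, and does not compare $\tM$ with the exact incomplete
preconditioner of $A$. We have not treated plates and shells, nonsymmetric
matrices, or triangular solves in low precision. The paper contains no
numerical experiments, and the effect of compensation on the structural test
problems of~\cite{ST26} has yet to be measured.

\begin{thebibliography}{99}

\bibitem{BCM25}
T.~Bake, E.~Carson, and Y.~Ma, \emph{Forward and backward error bounds for a
mixed precision preconditioned conjugate gradient algorithm},
arXiv:2510.11379, 2025.

\bibitem{BS08}
S.~C. Brenner and L.~R. Scott, \emph{The Mathematical Theory of Finite Element
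Methods}, 3rd ed., Springer, 2008.

\bibitem{CHM21}
M.~P. Connolly, N.~J. Higham, and T.~Mary, \emph{Stochastic rounding and its
probabilistic backward error analysis}, SIAM J. Sci. Comput., 43 (2021),
pp.~A566--A585.

\bibitem{DK11}
F.~M. Dopico and P.~Koev, \emph{Perturbation theory for the LDU factorization
and accurate computations for diagonally dominant matrices}, Numer. Math., 119
(2011), pp.~337--371.

\bibitem{DKR68}
T.~Dupont, R.~P. Kendall, and H.~H. Rachford, Jr., \emph{An approximate
factorization procedure for solving self-adjoint elliptic difference
equations}, SIAM J. Numer. Anal., 5 (1968), pp.~559--573.

\bibitem{Fie61}
M.~Fiedler, \emph{\"Uber eine Ungleichung f\"ur positiv definite Matrizen},
Math. Nachr., 23 (1961), pp.~197--199.

\bibitem{GTH85}
W.~K. Grassmann, M.~I. Taksar, and D.~P. Heyman, \emph{Regenerative analysis
and steady state distributions for Markov chains}, Oper. Res., 33 (1985),
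pp.~1107--1116.

\bibitem{Gus78}
I.~Gustafsson, \emph{A class of first order factorization methods}, BIT, 18
(1978), pp.~142--156.

\bibitem{KDG26}
S.~Kulkarni, J.~W. Demmel, and L.~Grigori, \emph{Adaptive precision Cholesky
with error guarantees}, arXiv:2611.19687, 2026.

\bibitem{KP70}
S.~Kwapie\'n and A.~Pe{\l}czy\'nski, \emph{The main triangle projection in
matrix spaces and its applications}, Studia Math., 34 (1970), pp.~43--68.

\bibitem{KS16}
R.~Kyng and S.~Sachdeva, \emph{Approximate Gaussian elimination for
Laplacians: fast, sparse, and simple}, in Proc. 57th IEEE Symposium on
Foundations of Computer Science, 2016, pp.~573--582.

\bibitem{LMS26}
A.~Lister, T.~Mary, and J.~Scott, \emph{Adaptive precision incomplete matrix
factorization}, arXiv:2611.28235, 2026.

\bibitem{Man80}
T.~A. Manteuffel, \emph{An incomplete factorization technique for positive
definite linear systems}, Math. Comp., 34 (1980), pp.~473--497.

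\bibitem{Mat93}
R.~Mathias, \emph{The Hadamard operator norm of a circulant and applications},
SIAM J. Matrix Anal. Appl., 14 (1993), pp.~1152--1167.

\bibitem{MV77}
J.~A. Meijerink and H.~A. van der Vorst, \emph{An iterative solution method for
linear systems of which the coefficient matrix is a symmetric M-matrix}, Math.
Comp., 31 (1977), pp.~148--162.

\bibitem{OC96}
C.~A. O'Cinneide, \emph{Relative-error bounds for the LU decomposition via the
GTH algorithm}, Numer. Math., 73 (1996), pp.~507--519.

\bibitem{Riv90}
T.~J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed., Wiley, 1990.

\bibitem{SRS18}
A.~Schild, S.~Rao, and N.~Srivastava, \emph{Localization of electrical flows},
in Proc. 29th ACM-SIAM Symposium on Discrete Algorithms, 2018.

\bibitem{ST24}
J.~Scott and M.~T\r{u}ma, \emph{Avoiding breakdown in incomplete factorizations
in low precision arithmetic}, ACM Trans. Math. Software, 50 (2024);
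arXiv:2401.17957.

\bibitem{ST26}
J.~Scott and M.~T\r{u}ma, \emph{Backward error and scaling in level-based
ILU($k$) and IC($k$) preconditioners}, arXiv:2611.30282, 2026.

\bibitem{Tropp11}
J.~A. Tropp, \emph{Freedman's inequality for matrix martingales}, Electron.
Commun. Probab., 16 (2011), pp.~262--270.

\bibitem{Tropp12}
J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices},
Found. Comput. Math., 12 (2012), pp.~389--434.

\bibitem{Tropp26}
J.~A. Tropp, \emph{Applied random matrix theory}, arXiv:2604.27119, 2026.

\bibitem{Ye08}
Q.~Ye, \emph{Computing singular values of diagonally dominant matrices to high
relative accuracy}, Math. Comp., 77 (2008), pp.~2195--2230.

\end{thebibliography}

\end{document}
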